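# Infinite-Horizon Reinforcement Learning with Smooth Non-Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider average-reward reinforcement learning when the next state follows a softmax distribution whose logits are an arbitrary smooth function of an unknown parameter in $\mathbb R^d$. Linear logits give the multinomial logistic (MNL) model, where the non-linearity is known to affect only lower-order terms of the regret. We determine when this remains true for curved logits. Let $T$ be the horizon and let $H$ bound the span of the optimal bias.

Suppose first that optimal policies can be chosen to mix, as in finite-state communicating MDPs. Then regret at most $(1+o(1))\,d\sqrt{HT/2}$ is attainable at almost every parameter of every identifiable or analytic model. This includes overparameterized neural networks with analytic activations, and the constant $1/\sqrt2$ is optimal.

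If only the span is bounded, curvature costs a factor $\sqrt d$. We give an algorithm whose regret has leading term $\tilde O(d^{3/2}\sqrt{HT})$ on every smooth identifiable model. We also construct a model with quadratic logits on which every algorithm incurs $\Omega(d^{3/2}\sqrt{HT})$ regret, for infinitely many $T$, at almost every parameter.

## 1 Introduction

Reinforcement learning (RL) in large environments relies on parametric models, and the theory is most complete for linear ones. For average-reward linear mixture Markov decision processes (MDPs) with $d$ parameters, the optimal regret is $\tilde\Theta(d\sqrt{DT})$ in terms of the diameter $D$ (Wu et al., 2022). The diameter can be replaced by the bias span $H$ at no cost (Chae et al., 2025).

General function approximation covers non-linear classes through eluder-type dimensions (Russo and Van Roy, 2013), and He et al. (2024) bring this approach to the average-reward setting. These dimensions multiply the leading term of the regret. They can be exponential in the number of parameters, even for small neural networks (Dong et al., 2021).

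Sharper results exist for the MNL model of Hwang and Oh (2023). In the episodic setting, the constant $\kappa$ that measures its non-linearity can be confined to a lower-order term (Cho et al., 2024; Li et al., 2024), and Boudart et al. (2026) obtain optimal variance-aware rates. For communicating MDPs, Park, Kwon and Lee (2024) prove an upper bound of $\tilde O(dD\sqrt T+\kappa^{-1}d^2D)$. They also prove a lower bound of $\Omega(d\sqrt{DT})$, by linearizing the model.

These results suggest a principle familiar from statistics: with enough data, a smooth model should be as easy as a linear model with the same number of parameters. However, the MNL analyses use the linearity of the logits. This paper asks whether the principle holds without it.

**Our Contributions** The answer depends on whether the environment mixes. Table 1 lists the results.

*Table 1: Regret bounds for smooth logit models. $K$ bounds the smoothness and identifiability constants.*

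| Setting | Regret Upper Bound | Regret Lower Bound |
|---|---|---|
| Mixing | $(1+o(1))\,d\sqrt{HT/2}$, almost every $\theta$ (Theorem 1) | $(1-O(1/H))(d-1)\sqrt{HT/2}$ (Theorem 3) |
| Bounded span | $\tilde O(d^{3/2}\sqrt{HT}+K^4T^{1/3})$, every $\theta$ and $T$ (Theorem 2) | $\Omega(d^{3/2}\sqrt{HT})$ (Theorem 4) |

- Under mixing, the coefficient of $\sqrt T$ is at most $d\sqrt{H/2}$ at almost every parameter. It contains no logarithm, eluder dimension, curvature or conditioning constant. In a finite-state communicating MDP it is at most $d\sqrt{D/2}$.
- The constant $1/\sqrt 2$ cannot be lowered, even for linear logits.
- Without mixing, every smooth identifiable model admits a finite-time bound with leading term $\tilde O(d^{3/2}\sqrt{HT})$. For linear logits the same proof gives $\tilde O(d\sqrt{HT})$.
- The extra factor $\sqrt d$ is necessary, however large $T$ is. So the linearization principle fails under the span assumption that is standard in average-reward RL.

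Theorem 1 rests on one observation. At almost every parameter, a single matrix determines both the cost of planning for a slightly wrong model and the information gained by doing so. This matrix cancels when exploration and exploitation are balanced.

Theorem 4 uses an environment that centers its curvature at a statistical estimate of the parameter and limits how often any direction can be tested. The proof uses a van Trees inequality with a data-dependent projection.

## 2 Preliminaries

**Notations** We write $\|\cdot\|$ for Euclidean and operator norms, $\|x\|_A^2=x^\top Ax$, and $\mathrm{sp}(h)=\sup h-\inf h$. The parameter set $\Theta$ is the open unit ball of $\mathbb R^d$, and "almost every" refers to Lebesgue measure. The constants $C,c>0$ may change between lines. They are absolute, except in Lemma 1 and Appendix B, where they may depend on the model.

### 2.1 Infinite-Horizon Average-Reward MDP

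The state space $\mathcal S$ and action space $\mathcal A$ are standard Borel. The reward $r:\mathcal S\times\mathcal A\to[0,1]$ and the initial state $s_1$ are known. The transition kernel belongs to a known family $(P_\theta)_{\theta\in\Theta}$. An algorithm knows $T$ and follows a single trajectory $x_t=(s_t,a_t)$.

**Assumption 1 (Bounded span).** There is $H\ge1$ such that each $\theta$ has a number $J(\theta)$, a measurable $h_\theta:\mathcal S\to[0,H]$ and a policy $\pi^*_\theta$ with
$$\Delta_\theta(s,a):=J(\theta)+h_\theta(s)-r(s,a)-P_\theta h_\theta(s,a)\ge0,\qquad \Delta_\theta(s,\pi_\theta^*(s))=0 .$$
The map $(\theta,s)\mapsto\pi^*_\theta(s)$ is measurable.

Then $J(\theta)$ is the optimal average reward. If the diameter is at most $D$ for all $\theta$, one may take $H=D$ (Bartlett and Tewari, 2009). Define $\mathrm{Regret}_\theta(T)=TJ(\theta)-\mathbb E_\theta\sum_{t\le T}r(x_t)$. Telescoping gives
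$$\Big|\mathrm{Regret}_\theta(T)-\mathbb E_\theta\sum_{t\le T}\Delta_\theta(x_t)\Big|\le H.\tag{1}$$

### 2.2 Smooth Logit Model

With respect to a known probability kernel $\nu$, the next state has density
$$p_\theta(s'\mid x)=\frac{\exp f_\theta(x,s')}{\int \exp f_\theta(x,s'')\,\nu(ds''\mid x)} .$$
The MNL model has $f_\theta=\varphi^\top\theta$, with $\nu(\cdot\mid x)$ uniform on the reachable states.

**Assumption 2 (Smoothness).** Each map $\theta\mapsto f_\theta(x,s')$ is $C^3$. It and its first three derivatives have norm at most $K$, where $K\ge1$.

Assumptions 1 and 2 are in force throughout. The next two are used only where stated.

**Assumption 3 (Identifiability).** For each $n$ there is an $n$-step strategy, called the *pilot*, whose output $\hat\theta\in\Theta$ satisfies $\mathbb P_\theta(\|\hat\theta-\theta\|>K\sqrt{u/n})\le2e^{-u}$ for all $\theta$ and $u>0$.

This says that $\theta$ can be estimated at the parametric rate when reward is ignored. It holds, for example, in a finite-state communicating MDP whose transition laws at finitely many pairs are a bi-Lipschitz function of $\theta$.

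We call the model *analytic* if all maps $\theta\mapsto f_\theta(x,s')$ extend holomorphically, with a common bound, to one complex neighborhood of $\Theta$. This covers networks with bounded inputs built from tanh, sigmoid, softplus or GELU units and softmax attention. Such models need not be identifiable.

**Assumption 4 (Mixing).** There are $\tau<\infty$ and a jointly measurable family of stationary policies $(\pi_\vartheta)_{\vartheta\in\Theta}$ with two properties.

1. Under $\vartheta$, the policy $\pi_\vartheta$ has average reward $J(\vartheta)$.
2. Let $P$ be the kernel of any $\pi_\vartheta$ under any $\theta$. For every bounded measurable $\phi$, the Poisson equation $j+w=\phi+Pw$ has a solution with $j\in\mathbb R$ and $\mathrm{sp}(w)\le\tau\,\mathrm{sp}(\phi)$.

If $\nu$ does not depend on $x$, this holds with $\tau=e^{2K}$, because $p_\theta\ge e^{-2K}$.

It also holds in every finite-state communicating MDP with $\nu$ uniform on reachable sets. Keep $\pi^*_\vartheta$ on one of its recurrent classes, and steer toward that class elsewhere. Supports do not depend on $\theta$, and positive probabilities are at least $e^{-2K}/|\mathcal S|$. Hence the expected time to hit a fixed recurrent state is uniformly bounded.

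## 3 Algorithms and Regret Bounds

### 3.1 Local Geometry of the Average Reward

Under Assumption 4, let $g_\vartheta(\theta)$ be the average reward of $\pi_\vartheta$ under $\theta$. Thus $g_\vartheta\le J$ and $g_\theta(\theta)=J(\theta)$. Derivatives of $g_\vartheta$ are always taken with the subscript fixed.

**Lemma 1.** Suppose Assumption 4 holds.

(a) Uniformly in $\vartheta$, the function $g_\vartheta$ has bounded first and second derivatives and a Lipschitz Hessian. It is real-analytic if the model is analytic.

(b) Let $\bar r$ be the average of $n$ rewards of $\pi_\vartheta$ under $\theta$, from any starting state, and put $g=g_\vartheta(\theta)$. Then $|\mathbb E\bar r-g|\le C/n$ and $\mathbb P(|\bar r-g|>C\sqrt{u/n})\le2e^{-u}$. Moreover,
$$n\,\mathbb E(\bar r-g)^2\le H/2+C\sqrt{J(\theta)-g}+C/\sqrt n .$$

**Lemma 2.** Suppose Assumption 4 holds. The matrix $B(\theta)=\nabla^2J(\theta)-\nabla^2g_\theta(\theta)$ exists and is positive semidefinite for almost every $\theta$.

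For every $\varepsilon>0$ there is a compact $E\subset\Theta$ with $\mathrm{vol}(\Theta\setminus E)\le\varepsilon$, on which $B$ is continuous, with the following property. Let $[v]$ denote a point of $E$ nearest to $v$. For almost every $\theta\in E$, as $u\to0$,
$$J(\theta)-g_{[\theta+u]}(\theta)=\tfrac12\|u\|^2_{B(\theta)}+o(\|u\|^2),\tag{2}$$
$$\nabla g_{[\theta+u]}(\theta)=\nabla J(\theta)+B(\theta)u+o(\|u\|).\tag{3}$$

No continuity of $\vartheta\mapsto\pi_\vartheta$ is assumed.

### 3.2 Algorithm Description of `DCE`

Differenced certainty equivalence (`DCE`) compares the rewards of policies planned for perturbed parameters and then commits. Nearest points and eigenvectors are chosen measurably.

> **Algorithm 1: `DCE`.** Input: the set $E$ and $\eta>0$. Put $\sigma=\sqrt{H/2}$ and $\rho=T^{-1/8}$.
>
> 1. Run the pilot for $\lceil\eta\sqrt T\rceil$ steps and set $\theta_0=[\hat\theta]$. Take a spectral decomposition $B(\theta_0)=\sum_i\lambda_ie_ie_i^\top$.
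> 2. For each $i$ with $\lambda_i\ge\eta^2$, let $\vartheta_i^\pm=[\theta_0\pm\rho e_i]$. Run each $\pi_{\vartheta_i^\pm}$ for $n_i=\lceil\sigma\sqrt T/(2\lambda_i\rho^2)\rceil$ steps, with average rewards $\bar r_i^\pm$. Set
> $$z_i=\frac{\bar r_i^+-\bar r_i^--g_{\vartheta_i^+}(\theta_0)+g_{\vartheta_i^-}(\theta_0)}{2\rho\lambda_i},$$
> clipped to $[-T^{-1/5},T^{-1/5}]$. Set $z_i=0$ for the other $i$.
> 3. Let $\theta_1=\theta_0+\sum_iz_ie_i$, and play $\pi_{[\theta_1]}$ until time $T$.

**Theorem 1 (Mixing).** Suppose Assumption 4 holds, and the model is analytic or satisfies Assumption 3. Then there is an algorithm such that, for almost every $\theta\in\Theta$,
$$\limsup_{T\to\infty}\frac{\mathrm{Regret}_\theta(T)}{\sqrt T}\le d\sqrt{\frac H2}.$$

The algorithm is `DCE` with $\varepsilon$ and $\eta$ tending slowly to zero. For analytic models it is run in identifiable local coordinates.

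The convergence is not uniform in $\theta$, and the set $E$ comes from Lusin's theorem and is not explicit. The statement has content when $\mathcal S$ or $\mathcal A$ is infinite, since a fixed finite communicating MDP admits logarithmic regret (Jaksch et al., 2010).

### 3.3 Algorithm Description of `LOMLE`

Localized optimistic maximum likelihood estimation (`LOMLE`) needs no mixing.

> **Algorithm 2: `LOMLE`.** Put $\rho=1/(4KT^{1/6})$ and $n_0=\lceil K^2\rho^{-2}\log(2T)\rceil$. Let $\mathcal N\subset\Theta$ be a $1/(KT^2)$-net of size at most $(3KT^2)^d$, and let $\beta=\log(T|\mathcal N|)$.
>
> 1. Run the pilot for $n_0$ steps. Let $\mathcal N_0=\{\vartheta\in\mathcal N:\|\vartheta-\hat\theta\|\le\rho\}$. If this set is empty, act arbitrarily.
> 2. Let $\psi=(\nabla f_{\hat\theta},\frac12\nabla^2f_{\hat\theta})\in\mathbb R^N$, where $N=d+d^2$. For linear logits, drop the second block and take $N=d$. Let $M(x)$ be the covariance of $\psi(x,\cdot)$ under $p_{\hat\theta}(\cdot\mid x)$.
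> 3. Maintain $\Sigma_t=I+\sum_{n_0<i<t}M(x_i)$ and $\ell_t(\vartheta)=\sum_{n_0<i<t}\log p_\vartheta(s_{i+1}\mid x_i)$.
> 4. At the first step $t_k$ of episode $k$, choose $\theta_k$ to maximize $J$ over $\{\vartheta\in\mathcal N_0:\ell_{t_k}(\vartheta)\ge\max_{\mathcal N_0}\ell_{t_k}-\beta\}$. Play $\pi^*_{\theta_k}$ while $\det\Sigma_t\le2\det\Sigma_{t_k}$.

**Theorem 2 (Bounded span).** Under Assumption 3, for every $\theta$ and $T$, `LOMLE` satisfies
$$\mathrm{Regret}_\theta(T)\le C\log(2dKT)\left(d^{3/2}\sqrt{HT}+K^4T^{1/3}\right).$$
For linear logits, $d^{3/2}$ can be replaced by $d$.

### 3.4 Regret Analysis

For `DCE`, consider an eigenvalue $\lambda$ of $B$. By (2), testing the two perturbed policies for $n$ steps each costs about $R=n\lambda\rho^2$. By (3), the test estimates one coordinate with variance about $\sigma^2/(2\lambda R)$. By (2) again, the remaining error costs about $T\sigma^2/(4R)$, which does not depend on $\lambda$. The best choice of $R$ gives $\sigma\sqrt T$ per direction. Appendix B contains the proof.

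For `LOMLE`, a pilot of length about $T^{1/3}$ makes cubic Taylor terms negligible. The quadratic terms remain, so the algorithm works with $O(d^2)$ features, while the squared confidence radius is still $\tilde O(d)$. A total-variance bound supplies the factor $\sqrt H$. Appendix C contains the proof.

## 4 Regret Lower Bounds

Both constructions use a *reward bit* $b\in\{0,1\}$. Under $\nu$ it flips with probability $\delta\le1/4$. The logit contains a term $b'z$, where $b'$ is the next bit, and we call $z$ the *tilt*.

### 4.1 Lower Bound for Learning Mixing MDPs

We take the two-state instance of Park et al. (2024), replace its hypercube of actions by a sphere, and let the action act in both states. The state is the bit $b$, and the reward is $b$. Actions are unit vectors $a\in\mathbb R^d$. We set $\delta=1/(2H)$ and use the tilt $z=\delta\,a^\top\theta$.

**Theorem 3.** Let $d\ge2$ and $H\ge2$. This model has linear logits and satisfies the hypotheses of Theorem 1. For every algorithm and almost every $\theta$,
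$$\limsup_{T\to\infty}\frac{\mathrm{Regret}_\theta(T)}{\sqrt T}\ge\Big(1-\frac CH\Big)(d-1)\sqrt{\frac H2}.$$

### 4.2 Lower Bound for Learning MDPs of Bounded Span

Let $d\ge8$ and $\delta=1/(4H)$. Choose integers $T_0=0$, $T_1\ge16d^3H$ and $T_{j+1}\ge4dHT_j^2$. Put $m_j=\lceil\sqrt{T_j/(dH)}\rceil$, so that $2T_{j-1}\le m_j\le T_j/2$. The steps $T_{j-1}<t\le m_j$ form the $j$th *calibration stage*. The steps $m_j<t\le T_j$ form the $j$th *test stage*.

A state consists of the bit $b$ and the entire history. An action is a pair $(u,\chi)$ with $\|u\|\le1$ and $\chi\in\{0,1\}$, and the reward is $(b+1-\chi)/2$. We call a step with $\chi=1$ a *probe*.

Each transition draws the next bit $b'$ and a vector $\xi\in\{-1,1\}^d$, which under $\nu$ is uniform and independent of $b'$. The logit is
$$f_\theta=b'z_t+\gamma_t\,\xi^\top\theta,\qquad z_t=\tfrac14\left(\|\theta\|^2-\|\Pi_t(\theta-\bar\theta)\|^2\right).\tag{4}$$

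In calibration stages, $\gamma_t=1$ and $\Pi_t=0$.

In test stage $j$, we set $\gamma_t=\chi_t/(d\sqrt H)$. The center $\bar\theta$ is computed from calibration stage $j$. Average its vectors $\xi$, clip each coordinate to $[-\tanh1,\tanh1]$, apply $\operatorname{artanh}$ coordinatewise, and project onto the closed unit ball.

During a test stage the environment also keeps an increasing sequence of subspaces $W_t$, starting from $\{0\}$. The matrix $\Pi_t$ is the orthogonal projection onto $(W_t+\mathbb Ru_t)^\perp$. Let $v_t$ be the normalized projection of $u_t$ onto $W_t^\perp$, or $0$ if that projection vanishes. Put
$$\Lambda=\frac{24T_j}{d},\qquad A_t=\Big(I-\frac1\Lambda\sum_{m_j<i<t}v_iv_i^\top\Big)^{-1}.$$
To obtain $W_t$, compress $A_t$ to $W_{t-1}^\perp$ and add to $W_{t-1}$ all eigenvectors whose eigenvalue exceeds $2$. Lemma 5 shows that this is well defined.

**Theorem 4.** This model satisfies Assumptions 1–3 with $K=Cd^{3/2}\sqrt H$. For every algorithm and almost every $\theta$,
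$$\limsup_{T\to\infty}\frac{\mathrm{Regret}_\theta(T)}{\sqrt T}\ge c\,d^{3/2}\sqrt H .$$
Moreover, for any $T\ge Cd^3H$, the choice $T_1=T$ gives $\sup_\theta\mathrm{Regret}_\theta(T)\ge c\,d^{3/2}\sqrt{HT}$.

An agent that knows $\theta$ chooses $u$ parallel to $\theta-\bar\theta$ and obtains the same tilt in every state. This keeps the span bounded.

A learner that tests $v_t$ gains information in new directions at a rate proportional to $\langle v_t,\theta-\bar\theta\rangle^2$. The rule for $W_t$ forces the average of this quantity to be $O(\|\theta-\bar\theta\|^2/d)$. Learning is therefore $d$ times slower than with linear measurements of the same range.

## 5 Conclusion

Under mixing, smooth non-linear models are asymptotically no harder than linear ones at almost every parameter, down to the leading constant. Under bounded span alone, they can be harder by a factor $\sqrt d$, and for identifiable models that factor is tight up to a logarithm.

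Two questions remain open. For identifiable mixing models, the leading term that holds uniformly in $\theta$ is only located between $d\sqrt{HT}$ and $d^{3/2}\sqrt{HT}$. In addition, our results are statistical, and we do not give polynomial-time implementations.

## References

- Abbasi-Yadkori, Pál, Szepesvári (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Bartlett, Tewari (2009). REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs. *UAI*.
- Batson, Spielman, Srivastava (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.*
- Boudart, Gaillard, Rudi (2026). Minimax optimal variance-aware regret bounds for multinomial logistic MDPs. arXiv:2605.19768.
- Chae, Hong, Zhang, Tewari, Lee (2025). Learning infinite-horizon average-reward linear mixture MDPs of bounded span. *AISTATS*.
- Cho, Hwang, Lee, Oh (2024). Randomized exploration for reinforcement learning with multinomial logistic function approximation. *NeurIPS*.
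- Dong, Yang, Ma (2021). Provable model-based nonlinear bandit and reinforcement learning: Shelve optimism, embrace virtual curvature. *NeurIPS*.
- Gill, Levit (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*.
- He, Zhong, Yang (2024). Sample-efficient learning of infinite-horizon average-reward MDPs with general function approximation. *ICLR*.
- Hwang, Oh (2023). Model-based reinforcement learning with multinomial logistic function approximation. *AAAI*.
- Jaksch, Ortner, Auer (2010). Near-optimal regret bounds for reinforcement learning. *JMLR*.
- Jin, T. (2026). Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.
- Jun, Willett, Wright, Nowak (2019). Bilinear bandits with low-rank structure. *ICML*.
- Lattimore, Hao (2021). Bandit phase retrieval. *NeurIPS*.
- Le Cam (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *Univ. California Publ. Statist.*
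- Li, Zhang, Zhao, Zhou (2024). Provably efficient reinforcement learning with multinomial logit function approximation. *NeurIPS*.
- Liu, C., Wang (2023). Global optimization with parametric function approximation. *ICML*.
- Liu, Q., Netrapalli, Szepesvári, Jin (2023). Optimistic MLE: A generic model-based algorithm for partially observable sequential decision making. *STOC*.
- Park, Kwon, Lee (2024). Infinite-horizon reinforcement learning with multinomial logistic function approximation. arXiv preprint.
- Rajaraman, Han, Jiao, Ramchandran (2024). Statistical complexity and optimal algorithms for nonlinear ridge bandits. *Ann. Statist.*
- Rusmevichientong, Tsitsiklis (2010). Linearly parameterized bandits. *Math. Oper. Res.*
- Russo, Van Roy (2013). Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.
- Simchowitz, Foster (2020). Naive exploration is optimal for online LQR. *ICML*.
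- Villani (2009). *Optimal Transport: Old and New*. Springer.
- Wang, Zhou, Lui, Sun (2025). Model-based RL as a minimalist approach to horizon-free and second-order bounds. *ICLR*.
- Wu, Zhou, Gu (2022). Nearly minimax optimal regret for learning infinite-horizon average-reward MDPs with linear function approximation. *AISTATS*.
- Zamir, Zurek, Chen (2026). Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926.
- Ziemann, Sandberg (2025). Regret lower bounds for learning linear quadratic Gaussian systems. *IEEE Trans. Automat. Control*.

## Appendix A. Related Work

**Infinite-Horizon Average-Reward MDPs** The two-state lower-bound construction originates with Jaksch et al. (2010). Zamir et al. (2026) give optimal variance-dependent tabular bounds. After its localization step, `LOMLE` combines known tools: optimistic maximum likelihood (Q. Liu et al., 2023), determinant doubling (Abbasi-Yadkori et al., 2011), and Hellinger-based variance bounds (Wang et al., 2025).

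**Smooth Non-Linear Models** C. Liu and Wang (2023) follow a pilot phase with linearized optimism, and their coefficient of $\sqrt T$ depends on the conditioning of the model. Rajaraman et al. (2024) separate burn-in from a linear-like learning phase for ridge bandits.

Forced exploration followed by greedy play gives $\sqrt T$ regret when the loss is quadratic in the estimation error (Rusmevichientong and Tsitsiklis, 2010; Simchowitz and Foster, 2020). `DCE` follows this pattern. The new points are that the quadratic structure holds almost everywhere without assumptions on the action set, and that (3) makes the coefficient universal. Comparing procedures at almost every parameter goes back to Le Cam (1953).

**Quadratic Models and Lower Bounds** Upper bounds of order $d^{3/2}\sqrt T$ are known for bilinear bandits (Jun et al., 2019). For phase retrieval on a fixed ball, Lattimore and Hao (2021) reach $d\sqrt T$ by adaptively reusing promising directions. Our construction prevents that reuse, with a barrier in the style of Batson et al. (2012).

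Jin (2026) shows that adaptive action sets also change the rate for linear bandits with few actions. Ziemann and Sandberg (2025) derive regret lower bounds from the van Trees inequality on poorly identified subspaces.

## Appendix B. Proof of Theorem 1: Performance Analysis of `DCE`

### B.1 Proof of Lemma 1

Fix $\vartheta$. Write $P=P_\theta$ and $r$ for the kernel and reward of $\pi_\vartheta$.

**Part (a).** Consider $\mathcal L_\theta(j,w)=j+w-P_\theta w$ on pairs with $j\in\mathbb R$, $w$ bounded and $w(s_1)=0$. It is surjective onto the bounded measurable functions by Assumption 4.

It is also injective. If $j+w=Pw$, then iterating gives $j=0$. Now solve $j'+w'=w+Pw'$. Since $Pw=w$, we get $n(w-j')=w'-P^nw'$ for every $n$. So $w$ is constant, and hence zero.

Thus $\mathcal L_\theta^{-1}$ has norm at most $1+2\tau$. By Assumption 2, $\theta\mapsto P_\theta$ has two bounded derivatives in operator norm, and the second is Lipschitz. If the model is analytic, this map is real-analytic. Inversion preserves these properties, and $g_\vartheta(\theta)$ is the first component of $\mathcal L_\theta^{-1}r$.

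**Part (b).** Let $\mu(\phi)$ be the first component of $\mathcal L_\theta^{-1}\phi$. It is the long-run average of $\phi$. So $\mu$ is a positive linear functional with $\mu(1)=1$ and $\mu(P\phi)=\mu(\phi)$. Define
$$\mathcal E(\phi)=\mu\big(P\phi^2-(P\phi)^2\big)=\mu\big((\phi-P\phi)(\phi+P\phi)\big).$$
The square root of $\mathcal E$ is a seminorm.

Solve $g+w=r+Pw$. Then
$$n(\bar r-g)=w(s_1)-w(s_{n+1})+\sum_{t\le n}\big(w(s_{t+1})-Pw(s_t)\big).$$
The sum is a martingale with bounded increments. This gives the bias bound and, by Azuma's inequality, the tail bound. Its variance is $n\mathcal E(w)+O(1)$, by Assumption 4 applied to $Pw^2-(Pw)^2$.

It remains to bound $\mathcal E(w)$. Put $h=h_\theta$, $\Delta(s)=\Delta_\theta(s,\pi_\vartheta(s))$ and $\epsilon=J(\theta)-g$. Then $\mu(\Delta)=\epsilon$, so $\mu(|\Delta-\epsilon|)\le2\epsilon$. Also,
$$h-Ph=(r-g)+(\Delta-\epsilon),\qquad (h-w)-P(h-w)=\Delta-\epsilon .$$
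The second identity gives $\mathcal E(h-w)\le C\epsilon$. Since $0\le h+Ph\le2H$ and $(r-g)_+\le r(1-g)$, the first gives
$$\mathcal E(h)\le2Hg(1-g)+C\epsilon\le H/2+C\epsilon .$$
The triangle inequality yields $\mathcal E(w)\le H/2+C\sqrt\epsilon$. ∎

### B.2 Proof of Lemma 2

By Lemma 1(a), $J=\sup_\vartheta g_\vartheta$ becomes convex after adding $C\|\theta\|^2$. We apply Alexandrov's theorem (Villani, 2009, Theorem 14.25). At almost every $\theta$ it gives a symmetric matrix $Q=\nabla^2J(\theta)$ with
$$J(\theta+v)=J(\theta)+\nabla J(\theta)^\top v+\tfrac12v^\top Qv+o(\|v\|^2),$$
$$\nabla J(\theta+v)=\nabla J(\theta)+Qv+o(\|v\|),$$
the latter along points of differentiability. Since $J-g_\theta$ is nonnegative and vanishes at $\theta$, we have $\nabla J(\theta)=\nabla g_\theta(\theta)$ and $B(\theta)\succeq0$.

The maps $\theta\mapsto\nabla^2J(\theta)$ and $F(\theta):=\nabla^2g_\theta(\theta)$ are measurable. By Lusin's theorem, both are continuous on some compact set $E$ of Alexandrov points with $\mathrm{vol}(\Theta\setminus E)\le\varepsilon$.

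Let $\theta$ and $\vartheta=\theta+v$ lie in $E$. Expanding $g_\vartheta$ around $\vartheta$ gives
$$g_\vartheta(\theta)=J(\vartheta)-\nabla J(\vartheta)^\top v+\tfrac12v^\top F(\vartheta)v+O(\|v\|^3)=J(\theta)-\tfrac12\|v\|_{B(\theta)}^2+o(\|v\|^2),$$
$$\nabla g_\vartheta(\theta)=\nabla J(\vartheta)-F(\vartheta)v+O(\|v\|^2)=\nabla J(\theta)+B(\theta)v+o(\|v\|).$$
Almost every $\theta\in E$ is a Lebesgue density point of $E$. At such a point, $[\theta+u]=\theta+u+o(\|u\|)$, and (2) and (3) follow. ∎

### B.3 Identifiable Models

Assume Assumption 3, and fix $\theta\in E$ satisfying (2) and (3). We show that `DCE` has
$$\limsup_{T\to\infty}\mathrm{Regret}_\theta(T)/\sqrt T\le d\sigma+(1+4K^2)\eta.\tag{5}$$

**Step 1.** The pilot costs at most $\eta\sqrt T+1$. Since $\|\theta_0-\theta\|\le2\|\hat\theta-\theta\|$,
$$\mathbb E\|\theta_0-\theta\|^2\le\frac{8K^2}{\eta\sqrt T}.\tag{6}$$
The event $\mathcal G=\{\|\theta_0-\theta\|\le T^{-1/5}\}$ fails with probability at most $2\exp(-\eta T^{1/10}/(4K^2))$. Its failure contributes $o(1)$ to the regret. All error terms below are uniform on $\mathcal G$.

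**Step 2.** On $\mathcal G$ we have $\theta_0\pm\rho e_i=\theta\pm\rho e_i+o(\rho)$. Continuity of $B$ on $E$ gives $B(\theta)e_i=\lambda_ie_i+o(1)$. The tested eigenvalues lie between $\eta^2$ and $\max_E\|B\|$, so $n_i=\Theta(T^{3/4})$.

By (2) and Lemma 1(b), the two runs in direction $i$ cost $(1+o(1))n_i\lambda_i\rho^2$. Hence the whole step costs at most $(1+o(1))d\sigma\sqrt T/2$.

By (3) and the bound on Hessians, the gradient of $g_{\vartheta_i^+}-g_{\vartheta_i^-}$ is $2\rho\lambda_ie_i+o(\rho)$ along the segment from $\theta_0$ to $\theta$. So before clipping,
$$z_i-e_i^\top(\theta-\theta_0)=\frac{\omega^+-\omega^-}{2\rho\lambda_i}+o(\|\theta-\theta_0\|),\qquad\omega^\pm=\bar r_i^\pm-g_{\vartheta_i^\pm}(\theta).$$

Condition on the pilot. Both policies are $o(1)$-optimal, so Lemma 1(b) gives $\mathbb E(\omega^\pm)^2\le(\sigma^2+o(1))/n_i$. Given the first run, the error of the second has mean $O(1/n_i)$. Thus $\mathbb E\,\omega^+\omega^-=O(n_i^{-3/2})$. On $\mathcal G$, clipping can only reduce the error. Therefore
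$$\lambda_i\,\mathbb E\big(z_i-e_i^\top(\theta-\theta_0)\big)^2\le\frac{\sigma+o(1)}{\sqrt T}+o(\|\theta-\theta_0\|^2).\tag{7}$$

**Step 3.** The untested directions have eigenvalues below $\eta^2$. Combining (6) and (7) gives
$$\mathbb E\,\mathbf 1_{\mathcal G}\|\theta_1-\theta\|^2_{B(\theta_0)}\le\frac{d\sigma+8K^2\eta+o(1)}{\sqrt T},\qquad\mathbb E\,\mathbf 1_{\mathcal G}\|\theta_1-\theta\|^2=O(T^{-1/2}).$$
On $\mathcal G$, clipping ensures $\|\theta_1-\theta\|=O(T^{-1/5})$. By (2), the final policy loses $\frac12\|\theta_1-\theta\|^2_{B(\theta_0)}+o(\|\theta_1-\theta\|^2)$ in average reward. This step therefore costs at most $(d\sigma/2+4K^2\eta+o(1))\sqrt T$.

Adding the three costs proves (5).

### B.4 Analytic Models

**Coordinates.** Let $k\le d$ be the maximum over $\theta$ of $\dim\operatorname{span}\{\nabla g_\vartheta(\theta):\vartheta\in\Theta\}$. If $k=0$, every $g_\vartheta$ is constant, so any $\pi_\vartheta$ is optimal everywhere and has bounded regret.

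Otherwise, choose $\vartheta_1,\dots,\vartheta_k$ such that $y(\theta)=(g_{\vartheta_i}(\theta))_{i\le k}$ has rank $k$ at some point. By analyticity, it has rank $k$ on an open set of full measure. In particular, the image of Lebesgue measure under $y$ is absolutely continuous.

Cover that open set by countably many relatively compact open sets $U_j$. Choose each to be diffeomorphic to a product of balls $Y_j\times Z_j$, with $y$ as the first projection. By maximality of $k$, each $\nabla g_\vartheta$ lies in the span of the $\nabla y_i$ on $U_j$. So $g_\vartheta$ is constant on the fibers of $y$ in $U_j$. That is,
$$\Phi=\Phi\circ\zeta_j\circ y\quad\text{on }U_j,\qquad\text{where }\Phi(\theta)=(g_\vartheta(\theta))_{\vartheta\in\Theta}\in\ell_\infty .$$
Here $\zeta_j:Y_j\to U_j$ is a smooth section of $y$, which we may take to have bounded derivatives.

**Running `DCE` in coordinates.** Suppose $\Phi(\theta)\in\Phi(U_j)$, so that $\Phi(\theta)=\Phi(\zeta_j(y(\theta)))$. Run `DCE` on the parameter ball $Y_j$, with policies $\pi_{\zeta_j(v)}$ and functions $g_{\zeta_j(v)}\circ\zeta_j$ for $v\in Y_j$. As the pilot, average the rewards of each of $\pi_{\vartheta_1},\dots,\pi_{\vartheta_k}$.

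Sections B.2 and B.3 used only the smoothness and envelope properties of these functions, Lemma 1(b), and the pilot's tail bound. All of these hold here, with true parameter $y(\theta)$ and some pilot constant $K'$. Hence (5) holds, with $k,K'$ in place of $d,K$, unless $y(\theta)$ lies in a set of arbitrarily small measure. By absolute continuity, the exceptional set of $\theta$ also has arbitrarily small measure.

**Selecting the coordinates.** Let
$$\Theta_j=\Big\{\theta:\Phi(\theta)\in\Phi(U_j)\setminus\bigcup_{i<j}\Phi(U_i)\Big\}.$$
These sets are Borel, since each $\Phi(U_i)$ is $\sigma$-compact, and they cover almost all of $\Theta$. Take finitely many compact sets $\mathcal K_j\subset\Theta_j$ that cover all but an arbitrarily small measure.

The compact sets $\Phi(\mathcal K_j)$ are disjoint, so they lie a positive distance apart. By the Arzelà–Ascoli theorem, finitely many functions $g_\vartheta$ already separate them by a positive distance. Run each corresponding policy for $\lceil T^{1/4}\rceil$ steps. By Lemma 1(b), this identifies the index $j$ with $\theta\in\mathcal K_j$, with error probability $o(1/T)$ and at cost $o(\sqrt T)$. Then run `DCE` on $Y_j$.

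### B.5 Completing the Proof

In both cases, for each $i$ we have an algorithm $\mathfrak A_i$ whose limit superior is at most $d\sigma+2^{-i}$ outside a set of measure $2^{-i}$.

Choose increasing integers $N_i$ such that, outside a set of measure $2^{1-i}$, the regret of $\mathfrak A_i$ is at most $(d\sigma+2^{1-i})\sqrt T$ for all $T\ge N_i$. Use $\mathfrak A_i$ when $N_i\le T<N_{i+1}$. By the Borel–Cantelli lemma, almost every $\theta$ lies in only finitely many of the exceptional sets. ∎

## Appendix C. Proof of Theorem 2: Performance Analysis of `LOMLE`

Let $L=\log(2dKT)$, so that $\beta\le CdL$. We may assume $n_0<T$ and $H\le T$, since otherwise the bound is trivial.

We may also assume $\theta\in\mathcal N$. Moving $\theta$ to a nearest net point changes each transition density by a factor between $e^{-2/T^2}$ and $e^{2/T^2}$. This changes the expected total reward by $O(1)$. By Assumption 1, it changes $J$ by $O(H/T^2)$.

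### C.1 Confidence Sets

Let $\mathsf D_x(\vartheta)^2=\int(\sqrt{p_\vartheta}-\sqrt{p_\theta})^2\,d\nu(\cdot\mid x)$. Under $\theta$, the ratio $\sqrt{p_\vartheta/p_\theta}$ has mean $1-\mathsf D_x(\vartheta)^2/2$. Hence the exponentials of both left-hand sides in
$$\ell_t(\vartheta)-\ell_t(\theta)\le\beta,\qquad\tfrac12\big(\ell_t(\vartheta)-\ell_t(\theta)\big)+\tfrac12\sum_{n_0<i<t}\mathsf D_{x_i}(\vartheta)^2\le\beta\tag{8}$$
are nonnegative supermartingales. By Ville's inequality, (8) holds for all $t$ and all $\vartheta\in\mathcal N$ with probability at least $1-2/T$.

Let $\varsigma$ be the first time at which (8) fails, or $n_0+1$ if $\|\hat\theta-\theta\|>\rho$. Then $\mathbb P(\varsigma\le T)\le3/T$. Below, $\sum_t$ ranges over $n_0<t\le T$ with $t<\varsigma$, and $k$ denotes the episode of step $t$. For these episodes, (8) gives
$$J(\theta_k)\ge J(\theta),\qquad\sum_{n_0<i<t_k}\mathsf D_{x_i}(\theta_k)^2\le3\beta.\tag{9}$$

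### C.2 Cumulative Error Bound

Let $\vartheta\in\mathcal N_0$ and $\phi=f_\vartheta-f_\theta$, so that $|\phi|\le2K\rho\le1/2$. We claim that, up to absolute constants,
$$\mathsf D_x(\vartheta)^2\asymp\mathrm{Var}_{p_{\hat\theta}}(\phi).\tag{10}$$
Put $\alpha=\log\mathbb E_{p_\theta}e^\phi$. Then
$$\mathsf D_x(\vartheta)^2=\mathbb E_{p_\theta}(e^{(\phi-\alpha)/2}-1)^2\asymp\mathrm{Var}_{p_\theta}(\phi)+(\alpha-\mathbb E_{p_\theta}\phi)^2 .$$
We have $0\le\alpha-\mathbb E_{p_\theta}\phi\le\mathrm{Var}_{p_\theta}(\phi)\le1$ and $e^{-1}\le p_\theta/p_{\hat\theta}\le e$. This proves (10).

Let $Z(\vartheta)=(\vartheta-\hat\theta,(\vartheta-\hat\theta)(\vartheta-\hat\theta)^\top)\in\mathbb R^N$, omitting the second block for linear logits. Taylor's theorem gives $|f_\vartheta-f_{\hat\theta}-\psi^\top Z(\vartheta)|\le K\rho^3\le T^{-1/2}$. Put $w_k=Z(\theta_k)-Z(\theta)$, so that $\|w_k\|\le2$. By (10),
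$$\mathsf D_x(\theta_k)^2\le C\big(\|w_k\|^2_{M(x)}+1/T\big),\qquad\|w_k\|^2_{M(x)}\le C\big(\mathsf D_x(\theta_k)^2+1/T\big).$$
Together with (9), this yields $\|w_k\|^2_{\Sigma_{t_k}}\le C\beta$.

At any step $t$ of episode $k$, the conditions $\Sigma_t\succeq\Sigma_{t_k}$ and $\det\Sigma_t\le2\det\Sigma_{t_k}$ imply $\Sigma_t-\Sigma_{t_k}\preceq\Sigma_{t_k}$. So the steps of the episode other than the last contribute at most $C\beta$ to $\sum_t\mathsf D_{x_t}(\theta_k)^2$. The last step contributes at most $2$.

Since $\|\psi\|^2\le2dK^2$, there are at most $1+N\log_2(1+2dK^2T)\le CNL$ episodes. Thus $\Gamma:=CdNL^2$ bounds both the number of episodes and $\sum_t\mathsf D_{x_t}(\theta_k)^2$.

### C.3 Completing the Regret Bound

Write $h_k=h_{\theta_k}$, $\epsilon_t=(P_{\theta_k}-P_\theta)h_k(x_t)$ and $V_t=\mathrm{Var}_{p_\theta(\cdot\mid x_t)}(h_k)$. Integrate $h_k-P_\theta h_k(x_t)$ against
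$$p_{\theta_k}-p_\theta=2\sqrt{p_\theta}\,(\sqrt{p_{\theta_k}}-\sqrt{p_\theta})+(\sqrt{p_{\theta_k}}-\sqrt{p_\theta})^2 .$$
This gives $|\epsilon_t|\le2\sqrt{V_t}\,\mathsf D_{x_t}(\theta_k)+H\,\mathsf D_{x_t}(\theta_k)^2$. With $X=\mathbb E\sum_t|\epsilon_t|$ and $V=\mathbb E\sum_tV_t$, the Cauchy–Schwarz inequality yields
$$X\le2\sqrt{V\Gamma}+H\Gamma .$$

The Bellman equation for $\theta_k$ reads
$$J(\theta_k)-r(x_t)=\epsilon_t+P_\theta h_k(x_t)-h_k(s_t).\tag{11}$$
In particular, $|h_k(s_t)-P_\theta h_k(x_t)|\le1+|\epsilon_t|$. Telescoping within episodes gives
$$V=\mathbb E\sum_t\big[h_k(s_{t+1})^2-h_k(s_t)^2\big]+\mathbb E\sum_t\big[h_k(s_t)^2-(P_\theta h_k(x_t))^2\big]\le H^2\Gamma+2H(T+X).$$
The two inequalities imply $X\le C(\sqrt{H\Gamma T}+H\Gamma)$.

Finally, sum (11) and use (9) to get
$$\mathrm{Regret}_\theta(T)\le n_0+3+X+H\Gamma .$$
The regret is at most $T$, and $\min\{T,H\Gamma\}\le\sqrt{H\Gamma T}$. Hence the regret is at most $n_0+CL\sqrt{dNHT}$. ∎

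## Appendix D. Lower Bound Proofs

### D.1 Two Tools

**Lemma 3.** Let $q_b(z)$ be the probability that the next bit is $1$, given the bit $b$ and the tilt $z$. Suppose all tilts satisfy $|z|\le\zeta\le1$, and the largest tilt available in every state is the same number $z^*$. Let the reward be $\alpha b$, where $\alpha>0$.

Then the optimal bias has span at most $\alpha/(2\delta)$, and $q_b(1-q_b)\le\delta e^\zeta$. An action with tilt $z$ has
$$\Delta_\theta\ge\tfrac\alpha2(1-\delta)e^{-2\zeta}(z^*-z).$$

*Proof.* We have $q_b'=q_b(1-q_b)$ and $|(\log q_b')'|\le1$. So $q_b'$ is within a factor $e^{\zeta}$ of $\delta(1-\delta)$.

At tilt $z^*$, the two flip probabilities sum to $\kappa=q_0(z^*)+q_0(-z^*)$. Since $q_0$ is convex on $[-1,1]$ and $|(\log q_0)'|\le1$, we have $2\delta\le\kappa\le2\delta e^\zeta$. The function $h=\alpha b/\kappa$ solves the Bellman equation, with $\Delta_\theta=\alpha(q_b(z^*)-q_b(z))/\kappa$. ∎

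A *bump prior* of radius $a$ has density $\lambda(\theta)\propto(1-\|\theta-\theta_0\|^2/a^2)_+^4$, supported inside $\Theta$. Under it, $1-\|\theta-\theta_0\|^2/a^2$ has the $\mathrm{Beta}(5,d/2)$ law. It follows that
$$\mathbb E\|\nabla\log\lambda\|^2+\mathbb E\|\nabla^2\log\lambda\|\le Cd^2/a^2.\tag{12}$$

The next lemma is the van Trees argument (Gill and Levit, 1995) with a random projection.

**Lemma 4.** Draw $\theta$ from a bump prior. Let the data be the history up to a bounded stopping time, including the algorithm's randomness. Let $\mathsf L_\theta$ be the product of the transition densities, and put $U=\nabla\log(\lambda\mathsf L_\theta)$.

If an orthogonal projection $\Pi$ and a bounded vector $\tilde\theta$ are functions of the data, then
$$(\mathbb E\operatorname{tr}\Pi)^2\le\mathbb E\|\Pi(\tilde\theta-\theta)\|^2\;\mathbb E\|\Pi U\|^2,\qquad\mathbb E\|\Pi U\|^2=-\mathbb E\operatorname{tr}\big(\Pi\nabla^2\log(\lambda\mathsf L_\theta)\big).$$

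*Proof.* For fixed data, integration by parts gives
$$\int(\tilde\theta-\theta)^\top\Pi\nabla(\lambda\mathsf L_\theta)\,d\theta=\operatorname{tr}\Pi\int\lambda\mathsf L_\theta\,d\theta,\qquad\int\operatorname{tr}\big(\Pi\nabla^2(\lambda\mathsf L_\theta)\big)\,d\theta=0 .$$
Integrate over the law of the data under $\nu$. The first identity and the Cauchy–Schwarz inequality give the first claim. The second identity gives the second claim. ∎

### D.2 Proof of Theorem 3

Lemma 3 with $\alpha=1$ and $\zeta=\delta$ verifies Assumption 1. All transition probabilities are bounded below, so Assumption 4 holds.

Let $\bar a_t$ be the mean of the first $t$ actions, and put $S_t=\sum_{i\le t}\|a_i-\bar a_t\|^2$. The sequence $S_t$ is nondecreasing, with increments at most $4$.

With $u=\theta/\|\theta\|$, we have $\|\theta\|-a^\top\theta=\frac12\|\theta\|\,\|a-u\|^2$. By (1) and Lemma 3,
$$\mathrm{Regret}_\theta(T)+H\ge\frac{\omega\delta\|\theta\|}4\,\mathbb E_\theta\big[S_T+T\|\bar a_T-u\|^2\big],\qquad\omega=(1-\delta)e^{-2\delta}.\tag{13}$$

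Suppose the limit superior is below $\bar c$ on a set of positive measure. Then there is a set $F$ of positive measure on which $\mathrm{Regret}_\theta(T)\le\bar c\sqrt T$ for all $T$ beyond a common threshold. Let $\theta_0\in F\setminus\{0\}$ be a density point of $F$.

Fix $M\ge1$, and draw $\theta$ from the bump prior of radius $MT^{-1/4}$ around $\theta_0$. Then $\mathbb P(\theta\notin F)\to0$. Put
$$X=T^{-1/2}\,\mathbb E[\mathbf 1_FS_T],\qquad Y=T^{1/2}\,\mathbb E[\mathbf 1_F\|\bar a_T-u\|^2].$$
By (13),
$$X+Y\le\frac{4\bar c}{\omega\delta\|\theta_0\|}+o(1).\tag{14}$$

Stop at the first time $\varsigma$ with $S_\varsigma>M^3\sqrt T$, or at $\varsigma=T$ if there is none. Markov's inequality gives $\mathbb P(\theta\in F,\varsigma<T)\le X/M^3$. Also, $\mathbb ES_\varsigma\le(X+o(1))\sqrt T$.

Let $\Pi$ project onto $\bar a_\varsigma^\perp$. Let $\tilde\theta$ minimize $\|\Pi\tilde\theta\|$ over the support of the prior. That support is convex, so
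$$\|\Pi(\tilde\theta-\theta)\|\le\min\{\|\Pi\theta\|,\,2MT^{-1/4}\}.$$
Moreover, $\|\Pi\theta\|\le\|\theta\|\,\|\bar a_\varsigma-u\|$. Hence
$$\sqrt T\,\mathbb E\|\Pi(\tilde\theta-\theta)\|^2\le\|\theta_0\|^2Y+4X/M+o(1).$$

Because the logits are linear, $-\nabla^2\log\mathsf L_\theta\preceq e^\delta\delta^3\sum_{t\le\varsigma}a_ta_t^\top$. Also $\sum_{t\le\varsigma}\|\Pi a_t\|^2\le S_\varsigma$. Lemma 4 and (12) now give
$$(d-1)^2\le\Big(\|\theta_0\|^2Y+\frac{4X}M+o(1)\Big)\Big(e^\delta\delta^3X+\frac{Cd^3}{M^2}+o(1)\Big).$$

Use $XY\le(X+Y)^2/4$ and (14). Letting $T\to\infty$ and then $M\to\infty$ yields $(d-1)^2\le4e^\delta\delta\,\bar c^{\,2}/\omega^2$. Since $\delta=1/(2H)$, this means $\bar c\ge(1-C/H)(d-1)\sqrt{H/2}$. ∎

### D.3 Basic Properties of the Hard Bounded-Span Instance

**Lemma 5.** Throughout a test stage, $\sum_iv_iv_i^\top\prec\Lambda I$ and $\dim W_t\le d/4$.

*Proof.* Note that $\Lambda\ge4$. Suppose $A_t$ is positive definite, and let $\tilde A$ be its compression to $W_t^\perp$. By construction $I\preceq\tilde A\preceq2I$.

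Since $v_t\in W_t^\perp$, we have $v_t^\top A_tv_t\le2<\Lambda$. So $A_{t+1}$ is positive definite, which proves the first claim by induction. By the Sherman–Morrison formula, the compression of $A_{t+1}$ to $W_t^\perp$ is
$$\tilde A+\frac{\tilde Av_tv_t^\top\tilde A}{\Lambda-v_t^\top\tilde Av_t}.$$

Each step therefore multiplies the determinant of the compression by at most $1+2/(\Lambda-2)\le e^{4/\Lambda}$. Each dimension added to $W$ divides it by more than $2$. The determinant starts at $1$ and never falls below $1$. Hence $\dim W_t\le4T_j/(\Lambda\log2)\le d/4$. ∎

**Span.** In (4) we have $|z_t|\le1$. The action $u=(\theta-\bar\theta)/2$ attains the largest tilt $z^*=\|\theta\|^2/4$ in every state. A probe loses reward $1/2$ and does not affect the bit. Lemma 3 with $\alpha=1/2$ and $\zeta=1$ therefore verifies Assumption 1, and gives
$$\Delta_\theta(x_t)\ge\chi_t/2+c\,\|\Pi_t(\theta-\bar\theta)\|^2.\tag{15}$$

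**Smoothness.** The logit is quadratic in $\theta$. It and its derivatives are bounded by $C\sqrt d$.

**Identifiability.** Given $\gamma_t$, the coordinates of $\xi$ are independent with means $\tanh(\gamma_t\theta_i)$. Suppose we have $n$ vectors with a common value $\gamma\le1$. Clip their average, invert $\tanh(\gamma\,\cdot)$ and project onto the ball. By Hoeffding's inequality, the error exceeds $C\gamma^{-1}\sqrt{du/n}$ with probability at most $2e^{-u}$.

A strategy that always probes sees only $\gamma_t=1$ and $\gamma_t=1/(d\sqrt H)$, and at least half of its steps share one value. This gives Assumption 3 with $K=Cd^{3/2}\sqrt H$.

Calibration stage $j$ has at least $m_j/2$ steps. So under any algorithm, the center of test stage $j$ satisfies
$$\big(\mathbb E_\theta\|\bar\theta-\theta\|^4\big)^{1/2}\le Cd/m_j.\tag{16}$$

### D.4 Proof of Theorem 4

Fix $j$. Write $T=T_j$, $m=m_j$ and $R=d^{3/2}\sqrt{HT}$. Then
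$$R/2\le Td/m\le R,\qquad R/(dH)\le dm,\qquad T/(Hm)\le dm.\tag{17}$$
Take any bump prior whose radius $a$ satisfies $m\ge d/a^2$.

Let $\mathfrak A$ be an algorithm for horizon $T$. Let $\mathfrak A'$ follow $\mathfrak A$ until it has made $\lceil R\rceil$ probes in test stage $j$, and play $(0,0)$ afterwards. Write $\mathbb E'$ for expectations under $\mathfrak A'$, and set
$$Z=\sum_{m<t\le T}\|\Pi_t(\theta-\bar\theta)\|^2 .$$

**The projected score is small.** Fix $m<t\le T$, and take as data the history up to the action at step $t$. Let $\Pi$ project onto $(W_t+\mathbb Ru_t+\mathbb R\bar\theta)^\perp$. By Lemma 5, $\operatorname{tr}\Pi\ge3d/4-2\ge d/2$.

For $m<i<t$, let $q_i$ be the conditional probability that $b_{i+1}=1$. The score of step $i$ is
$$(b_{i+1}-q_i)\nabla z_i+\gamma_i\big(\xi_i-\tanh(\gamma_i\theta)\big),$$
where
$$2\nabla z_i=\bar\theta+\mathrm{proj}_{W_i}(\theta-\bar\theta)+\langle v_i,\theta-\bar\theta\rangle v_i .$$
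Since $W_i\subseteq W_t$, the projection $\Pi$ annihilates the first two terms of $2\nabla z_i$. Let $U'$ be obtained from $U$ by deleting these terms for all $m<i<t$. Then $\Pi U=\Pi U'$.

Given $\theta$, the vector $U'$ is $\nabla\log\lambda$ plus a martingale. Each of the first $m$ increments has second moment at most $Cd$. Therefore
$$\mathbb E'\|\Pi U\|^2\le\mathbb E'\|U'\|^2\le\frac{Cd^2}{a^2}+Cdm+\mathbb E'\sum_{m<i<t}\Big(C\delta\langle v_i,\theta-\bar\theta\rangle^2+\frac{\chi_i}{dH}\Big).$$
By Lemma 5 and (16), the inner products contribute at most $C\delta\Lambda d/m\le CT/(Hm)$. The probes contribute at most $2R/(dH)$. By (17) and the choice of $a$, we obtain $\mathbb E'\|\Pi U\|^2\le Cdm$.

**The loss is large.** Apply Lemma 4 with $\tilde\theta=\bar\theta$. Since $\Pi\preceq\Pi_t$,
$$\mathbb E'\|\Pi_t(\theta-\bar\theta)\|^2\ge\frac{(d/2)^2}{Cdm}\ge\frac{cd}m .$$
The test stage has at least $T/2$ steps. Summing over them and using (17) gives
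$$\int\mathbb E'_\theta Z\;\lambda(\theta)\,d\theta\ge cR.\tag{18}$$

**Returning to $\mathfrak A$.** Let $\varrho_j(\theta)=(\mathrm{Regret}_\theta(T_j)+H)/R$, with the regret taken under $\mathfrak A$. By (1) and (15), $\mathbb E_\theta Z\le CR\varrho_j(\theta)$. For the same reason, $\mathfrak A$ reaches $\lceil R\rceil$ probes with probability at most $2\varrho_j(\theta)$.

Under either algorithm, $Z\le T\|\theta-\bar\theta\|^2$. By (16) and (17), this bound has $L^2$ norm at most $CR$. The two algorithms agree until the cap on probes is reached, so the Cauchy–Schwarz inequality gives
$$\mathbb E'_\theta Z\le CR\,\min\Big\{1,\ \varrho_j(\theta)+\sqrt{\varrho_j(\theta)}\Big\}.$$
Combining this with (18),
$$\int\min\big\{1,\sqrt{\varrho_j(\theta)}\big\}\,\lambda(\theta)\,d\theta\ge c.\tag{19}$$

**Conclusion.** Take $j=1$ and $a=1/2$, which is allowed because $m_1\ge4d$. Then some $\theta$ has $\varrho_1(\theta)\ge c^2$. When $T_1\ge Cd^3H$, the additive term $H$ is at most $c^2R/2$. This proves the finite-time claim.

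For any fixed bump prior, (19) holds for all large $j$. By the reverse Fatou lemma, it also holds with $\limsup_j\varrho_j$ in place of $\varrho_j$. The constant $c$ does not depend on the prior. Shrink the prior to a point and apply Lebesgue's differentiation theorem. This gives $\limsup_j\varrho_j(\theta)\ge c^2$ for almost every $\theta$, which is the first claim. ∎
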